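# Which Losses Can Be Boosted: The Tail Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds linear combinations of weak classifiers, and nothing in its definition asks the loss to be convex, or even continuous. Nock and Mansour asked which losses it can optimize efficiently. They gave a booster for almost arbitrary losses, which converges under conditions on its own trajectory. We study the global form of their question: how close can a polynomial-time learner get to the best linear combination, with no bound on its coefficients and no assumption on the data?

We give the exact answer for two families of losses, defined only by their growth. If the loss grows exponentially on badly misclassified examples, or slightly more slowly, non-convexity costs nothing: every such continuous loss can be optimized globally. If the loss grows like $|z|^p$ or less, with $p<2$, the best guarantee is determined by its convex envelope. In both families, including discontinuous losses, one algorithm is optimal among all polynomial-time learners, whatever predictors they output. The lower bound assumes that learning parity with noise is hard, and is unconditional for statistical queries. It rests on a new fact about the Boolean cube: for every $p<2$, the parity of $n$ bits is a product of two Boolean functions, each close in $L_p$ to a polynomial of degree $o(n)$.

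## 1 Introduction

Convex losses can be minimized over linear combinations of weak classifiers. The 0/1 loss cannot, under standard hardness assumptions. Nock and Mansour [20] drew attention to the many losses in between, such as a logistic loss with bumps or jumps. Their algorithm SecBoost uses only loss values. Its guarantee holds as long as a weak learning assumption and a weight regularity assumption both persist, and they observe that the latter can fail near a local minimum. This leaves open which losses can be optimized globally.

The usual tools do not settle this. Positive results for non-convex losses bound the norm of the competing model or restrict the data. Hardness results for the 0/1 loss allow the competing model to be enormously wrong on a few examples, which a loss of linear growth already forbids.

**In this paper**, we find the optimal polynomial-time guarantee for every loss that is *slow* (growth at most $|z|^p$, with $p<2$) or *steep* (roughly, exponential growth on negative margins). No regularity is required beyond local boundedness. The guarantee compares the Bayes risk of the loss with that of an envelope. For slow losses this is the convex envelope, and for steep losses it is the lower semicontinuous envelope.

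One consequence illustrates the difference. Take a continuous bump $b\ge 0$ with compact support in $(0,\infty)$. The loss $e^{-z}+b(z)$ can always be optimized globally. The loss $\log(1+e^{-z})+b(z)$ can be optimized globally only if it is still convex.

Losses whose growth lies between the two families are not classified here (see Section 6). Proofs are in the Appendix.

## 2 Related work

Daniely [5] and Tiegel [23] proved that the 0/1 loss is hard for learners with arbitrary outputs. Diakonikolas, Kane, Manurangsi and Ren [7] ruled out constant-factor approximations for a single neuron. These results do not locate an additive threshold for an unbounded loss.

On the positive side, polynomial approximation handles Lipschitz transfer functions when norms are bounded [22], and halfspaces under suitable marginals [12]. The latter paper also relates agnostic learning to noisy parities. Bun and Steinke [3] brought weighted approximation theory to bear on the limits of this method. In our setting the weight comes from the loss, and it controls only one side of the margin distribution.

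Our algorithm assembles known parts: boosting by linear programming [6], the convex surrogate attached to a Bayes risk [19], and calibration by binning [25]. Comparing losses through their Bayes risks goes back at least to [26], and post-processing one predictor to suit a loss is central to omniprediction [9]. For slow losses, the upper bound is the easy half of our result.

The lower bound uses the unusual behavior of Fourier degree in $L_p$ for $p<2$. Malykhin [15] showed that the Walsh system is not rigid in these norms, following Alman and Williams [1]. Heilman and Ivanisvili [10] recently refuted the heat smoothing conjecture of Mendel and Naor [16] in this range. We do not use these results. We need a different property: a product of two approximable functions can be orthogonal to all low-degree polynomials. Our proof borrows complex noise parameters from Eskenazis and Ivanisvili [8], interpolation on typical counts from [1], and amplification from Moore and Shannon [17] and Valiant [24].

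## 3 Definitions and notations

A *loss* is any function $F:\mathbb R\to[0,\infty)$ that is bounded on bounded sets, normalized so that $\inf F=0$. We are given $N$ weak classifiers with values in $\{\pm1\}$, and identify an observation with the vector $x$ of their predictions. For a distribution or sample $D$ on $\{\pm1\}^N\times\{\pm1\}$, let

$$F(D,f)=\mathbb E_D\,F(yf(x)),\qquad \mathrm{OPT}=\inf_{\alpha\in\mathbb R^N}F\big(D,\langle\alpha,\cdot\rangle\big).$$

A *polynomial-time learner* draws examples from $D$, may query values of $F$, and runs in time polynomial in $N$. It may output any predictor that can be evaluated in polynomial time. The loss and the accuracy are fixed, and the learner may contain finitely many constants that depend on them. We call $F$ *boostable* if, for every $\varepsilon>0$, some such learner has expected loss at most $\mathrm{OPT}+\varepsilon$ on every $D$.

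**Definition 3.1.** A loss $F$ is *slow* if $F(z)\le C(1+|z|^p)$ for some $C$ and some $p\in[1,2)$. Its envelope $F^\circ$ is then its largest convex minorant.

A loss $F$ is *steep* if $F(-z)\ge e^{w(z)}$ for all large $z$, where $w:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, $t\mapsto w(e^t)$ is convex, and $\int_1^\infty w(z)z^{-2}\,dz=\infty$. Its envelope is then $F^\circ(z)=\sup_{t>0}\inf_{|u-z|\le t}F(u)$.

Every Lipschitz loss is slow. In the steep case, $w(z)$ can be $cz$ for any $c>0$, or grow like $z/\log z$.

The *Bayes risk* of a loss $G$ is

$$L_G(\pi)=\inf_z\ \{\pi G(z)+(1-\pi)G(-z)\},\qquad \pi\in[0,1].$$

For two losses $F,G$ and $c\ge0$, define

$$\Psi_{F,G}(c)=\max\{\mathbb E\,L_F(\pi)\ :\ \mathbb E\,L_G(\pi)\le c\},$$

where $\pi$ ranges over finitely supported random variables in $[0,1]$. We write $\Psi_F=\Psi_{F,F^\circ}$. Our main result is that $\Psi_F(\mathrm{OPT})$ is the best guarantee achievable in polynomial time.

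Norms on $\{\pm1\}^n$ refer to the uniform measure, and functions on the cube are identified with multilinear polynomials. We write $\chi_K(x)=\prod_{i\in K}x_i$ and $\chi=\chi_{[n]}$. In *learning parity with noise* (LPN), one must find $K\subseteq[n]$ from samples $(a,b)$, where $a$ is uniform and $b$ is $\chi_K(a)$ flipped with probability $\eta$.

## 4 Splitting a parity

Fix $p\in[1,2)$, and let $\mathrm{err}(f,g)=\max\{\|f-g\|_p,\ \Pr[f\ne g]\}$. The first term will control the growth of the loss. The second removes any need for continuity.

**Theorem 4.1.** For all large $n$, there are functions $g,g':\{\pm1\}^n\to\{\pm1\}$ and polynomials $u,u'$ of degree at most

$$d(n)=n\exp\big(-(\ln n)^{1/6}\big)$$

such that $gg'=\chi$, $\mathrm{err}(u,g)\le 1/n$ and $\mathrm{err}(u',g')\le1/n$.

(Proof in Appendix A.4.) The range of $p$ is sharp. For $p=2$, Cauchy–Schwarz would make $uu'$ close to $\chi$ in $L_1$, although $\mathbb E[\chi uu']=0$.

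Multiplication by $\chi$ exchanges low and high degrees. We therefore seek one Boolean function that is close to both ends of the spectrum.

**Definition 4.2.** A function $g:\{\pm1\}^n\to\{\pm1\}$ with $\mathbb Eg=\mathbb E\chi g=0$ is an *$(\alpha,\beta,\varepsilon)$-splitter* if there are polynomials $u,v$ such that:

- $\mathrm{err}(u,g)\le\varepsilon$ and $\mathrm{err}(v,g)\le\varepsilon$;
- all monomials of $u$ have degree at most $\alpha n$;
- all monomials of $v$ have degree at least $\beta n$.

The pair $(\alpha,\beta)$ has *cost* $a\ge2$ if, for every $t\ge2$, there is an $(\alpha,\beta,e^{-t})$-splitter on at most $(at)^a$ bits.

**Lemma 4.3.** Let $x_*=(3-\sqrt5)/2$. Some pair with $0<\alpha<x_*<\beta<1$ has finite cost.

**Lemma 4.4.** If $(\alpha,\beta)$ has cost $a$, then $(1-\beta,1-\alpha)$ has cost $a$ and $(\alpha^2,\beta^2)$ has cost $6a$.

(Proofs in Appendices A.2 and A.3.) Lemma 4.3 opens a small gap between $\alpha$ and $\beta$, and is the only place where $p<2$ is needed. The operations of Lemma 4.4 act on degrees as NOT and AND gates act on probabilities. Iterating them drives the pair to $(0,1)$.

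## 5 The optimal guarantee for a given loss

### 5.1 Algorithm: EnvBoost

The algorithm has four parameters, which depend only on $F$ and $\varepsilon$. They are an integer $k$, a convex piecewise linear function $\Gamma'$, a finite partition $\mathcal I$ of $\mathbb R$ into intervals, and a finite set $Z\subset\mathbb R$.

> **Algorithm EnvBoost**$(S)$
>
> **Step 1.** Let $V$ be the span of all products of at most $k$ weak classifiers.
>
> **Step 2.** Find $\hat H\in V$ minimizing $\Gamma'(S,\hat H)$, by linear programming.
>
> **Step 3.** For each $I\in\mathcal I$, choose $z_I\in Z$ minimizing $\sum_{(x,y)\in S:\ \hat H(x)\in I}F(yz_I)$.
>
> **Return** the predictor $f$ with $f(x)=z_I$ whenever $\hat H(x)\in I$.

Once its parameters are fixed, the algorithm uses only $2|Z|$ values of $F$.

### 5.2 Guarantee of EnvBoost

**Lemma 5.1.** Let $F$ be a loss, $\Gamma$ a convex loss and $\varepsilon>0$. There are $\Gamma',\mathcal I,Z$ such that, with $O(\dim V)$ examples,

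$$\mathbb E\,F(D,f)\le\Psi_{F,\Gamma}\Big(\inf_{H\in V}\Gamma(D,H)\Big)+\varepsilon .$$

(Proof in Appendix A.5.) For a slow loss we take $k=1$ and $\Gamma=F^\circ$. For a steep loss, we pass the margin through an odd polynomial that absorbs the non-convexity. The tail of the loss pays for the error of this polynomial on negative margins. On positive margins, overshooting is harmless.

**Lemma 5.2.** Let $w$ be as in Definition 3.1, let $\psi$ be bounded, continuous and odd, and let $\delta>0$. There is an odd polynomial $P$ with

$$\psi(z)-\delta\le P(z)\le\psi(z)+\delta e^{w(z)}\qquad\text{for all }z\ge0.$$

**Theorem 5.3.** Let $F$ be slow or steep, and let $\varepsilon>0$. With suitable parameters, EnvBoost is a polynomial-time learner, and for every $D$,

$$\mathbb E\,F(D,f)\le\Psi_F(\mathrm{OPT})+\varepsilon .$$

(Proofs in Appendices A.6 and A.7.) For steep losses, the exponent of the running time depends on $F$ and $\varepsilon$.

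### 5.3 No efficient learner does better

**Theorem 5.4.** Let $F$ be slow or steep, $c>0$ and $s<\Psi_F(c)$. Suppose that, on every $D$ with $\mathrm{OPT}\le c$, a learner outputs $f$ with $F(D,f)\le s$ with probability at least a positive constant.

1. If the learner runs in polynomial time, then for some constant $\eta>0$, LPN can be solved in time $2^{n\exp(-(\ln n)^{1/7})}$ with a value oracle for $F$.
2. If the learner accesses $D$ by statistical queries [13], it cannot use both polynomially many queries and inverse polynomial tolerance.

Both statements hold even if the learner knows the marginal distribution of $x$.

(Proof in Appendix A.8.) By Markov's inequality, the theorem also covers guarantees in expectation. The oracle is unnecessary when $F$ can be evaluated in polynomial time. For comparison, the algorithm of Blum, Kalai and Wasserman [2] solves LPN in time $2^{O(n/\log n)}$.

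The idea is that $(g+g')/2$ is a sign when $\chi=1$, and vanishes when $\chi=-1$. It acts as a switch controlled by a hidden parity, yet it is close to a linear combination of low-degree monomials. Such switches let a linear model take essentially any two laws on the two classes, provided that their means agree, while the label remains unpredictable.

### 5.4 The boostable losses

**Assumption 5.5.** For every constant $\eta\in(0,1/2)$, LPN cannot be solved in time $2^{n/(\log n)^{\omega(1)}}$.

**Corollary 5.6.** Let $F$ be slow or steep. If $L_F=L_{F^\circ}$, then $F$ is boostable. The converse holds under Assumption 5.5 when $F$ can be evaluated in polynomial time.

Indeed, $L_F=L_{F^\circ}$ gives $\Psi_F(c)\le c$. If instead $L_{F^\circ}(\pi)<c<L_F(\pi)$ for some $\pi$, then $\Psi_F(c)>c$.

**Corollary 5.7.** With the same provisos for the negative statements:

1. A steep loss is boostable if there is no $z$ such that it is discontinuous at both $z$ and $-z$.
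2. A slow loss is boostable if $F(z)-F(-z)$ is linear in $z$.
3. If $F(z)=o(|z|)$ as $|z|\to\infty$, then $\Psi_F$ is the constant $L_F(1/2)$. This guarantee can be approached without looking at the data.
4. Let $b\ge0$ be continuous with compact support in $(0,\infty)$. Then $e^{-z}+b(z)$ is boostable, while $\log(1+e^{-z})+b(z)$ is boostable if and only if it is convex.

(Proof in Appendix A.9.) The losses in item 2 are the linear-odd losses of [21].

## 6 Discussion

The two non-convex losses tested in [20] fall at opposite extremes. The spring loss has infinitely many local minima, but it is the logistic loss plus a bounded even function, so it is boostable. The clipped logistic loss looks much tamer, but it is bounded, so it admits no nontrivial guarantee.

There is no conflict with the convergence theorem for SecBoost, which is conditional and concerns training loss. Theorem 5.4 shows that no choice of weak learner, offset oracle or aggregation rule can give an unconditional polynomial-time guarantee on the true loss beyond $\Psi_F$.

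Between the two families, the convex envelope stops being the answer. The loss $(1-z^3)_+$ is boostable, by Lemma 5.1 with the hinge loss and $k=3$. Yet its Bayes risk at $1/2$ is $1$, while that of its convex envelope is at most $3/4$.

We do not know the optimal guarantee in this intermediate range. Our construction stops at $p=2$ for a structural reason. A Lipschitz function of a degree-$d$ polynomial of bounded $L_2$ norm has total influence $O(d)$, so it cannot resemble a much longer parity.

## 7 Conclusion

For slow and steep losses, the best polynomial-time guarantee against linear ensembles is the one-dimensional quantity $\Psi_F(\mathrm{OPT})$. With a steep tail, only pairs of opposite discontinuities can cause a gap. With a slow tail, nothing improves on minimizing the convex envelope and then calibrating. The main open case is quadratic growth.

---

# Appendix

Results stated only in this appendix are labelled by letters.

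## A Supplementary material on proofs

### A.1 Helper results

**Lemma A.** Let $F,G$ be losses.

1. $L_G$ is concave, continuous and symmetric about $1/2$. It vanishes at $0$ and $1$.
2. $L_{\min(G,M)}\to L_G$ uniformly as $M\to\infty$.
3. $\Psi_{F,G}$ is nondecreasing, concave and uniformly continuous on $[0,\infty)$.

*Proof.* As an infimum of affine functions, $L_G$ is concave and upper semicontinuous. It is nonnegative and vanishes at the endpoints, so it is continuous there too. Symmetry follows by replacing $z$ with $-z$.

For $0<\pi<1$, we have $L_{\min(G,M)}(\pi)=L_G(\pi)$ as soon as $M\min(\pi,1-\pi)\ge G(0)$. Dini's theorem gives item 2.

The convex hull of the curve $\pi\mapsto(L_G(\pi),L_F(\pi))$ is compact and contains the origin. Hence $\Psi_{F,G}$ is nondecreasing, concave, upper semicontinuous and eventually constant. This gives item 3. ∎

We also use the classical solution of Bernstein's approximation problem.

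**Theorem B** ([11, 4]; see [14, Section 1]). Let $w$ be as in Definition 3.1. For every bounded continuous $\phi:\mathbb R\to\mathbb R$ and every $\delta>0$, there is a polynomial $Q$ with $|Q(z)-\phi(z)|\le\delta e^{w(|z|)}$ for all real $z$.

The conditions on $w$ are preserved by multiplication by a positive constant. They also imply $w(z)/\ln z\to\infty$. Indeed, convexity gives this ratio a limit, and a finite limit would make the integral converge.

### A.2 Proof of Lemma 4.3

For $z\in\mathbb C$, put

$$\varphi_z(x_1,x_2)=\tfrac12(1+zx_1+zx_2-z^2x_1x_2),\qquad I_z(x)=\prod_{i=1}^m\varphi_z(x_{2i-1},x_{2i}).$$

The function $I=I_1$ is Boolean. We have $I_z=\sum_kz^kI^{=k}$, where $I^{=k}$ is the homogeneous part of $I$ of degree $k$. Let $c=(2-p)/64$ and $D=\lceil(1-c)m\rceil$.

**An estimate near the unit circle.** Let $z=e^{i\theta}$. Then $|\varphi_z|^2=1+\sin^2\theta$ when $x_1=x_2$, and $|\varphi_z|^2=1-\sin^2\theta$ otherwise. With $q=p/2<1$, the binomial series gives

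$$\|\varphi_z\|_p^p=\frac{(1+\sin^2\theta)^q+(1-\sin^2\theta)^q}{2}\le1-\frac{q(1-q)}2\sin^4\theta .$$

Hence $\ln\|\varphi_z\|_p\le-8c\sin^4\theta$.

The polynomial $h(z)=(3-4z^2+z^4)/8$ satisfies $\operatorname{Re}h(e^{i\theta})=\sin^4\theta$, $h(1)=0$ and $h'(1)=-1/2$. Define

$$\Phi(z)=\ln\|\varphi_z\|_p+4c\operatorname{Re}h(z)-(1-c)\ln|z|.$$

This function is even, continuous near the unit circle, and at most $-4c\sin^4\theta$ on it. It is smooth near $\pm1$, since $|\varphi_{\pm1}|=1$ everywhere.

At $z=1$, the radial derivative of $\ln\|\varphi_z\|_p$ is

$$\mathbb E\big[\varphi_1\,\partial_z\varphi_z|_{z=1}\big]=\tfrac14(0+1+1+2)=1.$$

So the radial derivative of $\Phi$ at $\pm1$ is $1-2c-(1-c)=-c$. It remains negative in neighborhoods of $\pm1$. On the rest of the circle, $\Phi$ is bounded above by a negative constant. Therefore there are $\rho>1$ and $\kappa>0$, depending only on $p$, such that $\Phi\le-\kappa$ on $|z|=\rho$.

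**Lowering the degree.** Set

$$E=\frac1{2\pi i}\oint_{|z|=\rho}I_z\,z^{-D}e^{4cm\,h(z)}\,\frac{dz}{z-1}.$$

This is a real linear combination of the $I^{=k}$. For $k\ge D$, Cauchy's formula shows that the coefficient of $I^{=k}$ is $1$. Thus $\deg(I-E)<D$. Since $\|I_z\|_p=\|\varphi_z\|_p^m$,

$$\|E\|_p\le\frac{\rho}{\rho-1}\,e^{-\kappa m}.$$

**Exactness on typical inputs.** The value of $E$ depends only on the numbers $k_+$ and $k_-$ of pairs equal to $(1,1)$ and $(-1,-1)$. Both are quadratic polynomials in $x$.

Fix a small $\delta>0$ and let $\ell=2\lceil\delta m\rceil$. Let $J$ consist of the $\ell+1$ consecutive integers centered at $\lfloor m/4\rfloor$. Let $Q(k_+,k_-)$ interpolate $E$ on $J^2$, with degree at most $\ell$ in each variable.

By Stirling's formula, each point of $J^2$ has probability at least $e^{-O(\delta)m}$ for large $m$. Hence $|E|\le e^{O(\delta)m}\|E\|_p$ on $J^2$. On $[0,m]$, the $i$-th Lagrange basis polynomial of $J$ is bounded by

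$$\frac{m^\ell}{i!\,(\ell-i)!}\le\Big(\frac{2em}{\ell}\Big)^\ell=e^{O(\delta\ln(1/\delta))m}.$$

For a small enough fixed $\delta$ and large $m$, we obtain $\|Q\|_\infty\le e^{-\kappa m/2}$. Also, $Q$ has degree at most $4\ell<D$ in $x$.

The polynomial $u=I-E+Q$ has degree less than $D$, and equals $I$ whenever $(k_+,k_-)\in J^2$. By Hoeffding's inequality, $\mathrm{err}(u,I)=e^{-\Omega(m)}$.

**Raising the degree.** We have $x_1x_2\varphi_1(x)=-\varphi_1(-x)$, so $I(x)=(-1)^m\chi_{[2m]}(x)I(-x)$. Thus $v(x)=(-1)^m\chi_{[2m]}(x)u(-x)$ approximates $I$ with the same error. All its monomials have degree greater than $2m-D$.

**Padding.** View $g=x_0I$ as a function of $n=\lceil m/x_*\rceil$ bits, where $x_0$ is a new bit. For large $m$, at least one bit is unused. The bit $x_0$ gives $\mathbb Eg=0$, and an unused bit gives $\mathbb E\chi g=0$. With the approximants $x_0u$ and $x_0v$, the function $g$ is a

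$$\big((1-c/2)x_*,\ (1+c/2)x_*,\ e^{-\Omega(m)}\big)\text{-splitter}$$

for all large $m$. Error $e^{-t}$ needs only $O(t)$ bits, so this pair has finite cost. ∎

### A.3 Proof of Lemma 4.4

For the first claim, replace $(g,u,v)$ by $(\chi g,\chi v,\chi u)$.

For the second, fix $t\ge2$. Take an $(\alpha,\beta,e^{-t-1})$-splitter $g_1$ on $n_1$ bits. Then take an $(\alpha,\beta,\delta)$-splitter $g_2$ on $n_2$ bits, with $\delta=e^{-t}/(8n_1)$. On $n_1$ disjoint blocks $x^1,\dots,x^{n_1}$, define

$$g=g_1\big(g_2(x^1),\dots,g_2(x^{n_1})\big).$$

Define $u$ from $u_1,u_2$, and $v$ from $v_1,v_2$, in the same way, using the multilinear form of the outer function. Since the blocks are disjoint, the monomials of $u$ have degree at most $\alpha^2n_1n_2$, and those of $v$ have degree at least $\beta^2n_1n_2$. The constant and top coefficients of $g$ vanish.

The values $g_2(x^i)$ are independent uniform signs. Hence $\Pr[u\ne g]\le e^{-t-1}+n_1\delta\le e^{-t}$.

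For the norm, let $f_i$ be $u_1$ evaluated with $u_2$ on the first $i$ blocks and $g_2$ on the others. Write $f_{i-1}=A+B\,g_2(x^i)$, where $A,B$ do not depend on $x^i$. The function $B$ is the average of $g_2(x^i)f_{i-1}$ over $x^i$, so $\|B\|_p\le\|f_{i-1}\|_p$. By independence,

$$\|f_i-f_{i-1}\|_p=\|B\|_p\,\|u_2-g_2\|_p\le\delta\|f_{i-1}\|_p.$$

Since $\|f_0-g\|_p\le e^{-t-1}$ and $\|f_0\|_p\le2$,

$$\|u-g\|_p\le e^{-t-1}+2\big((1+\delta)^{n_1}-1\big)\le e^{-t}.$$

The same argument applies to $v$.

Finally, put $W=at\ge4$. Then $n_1\le W^{2a}$ and $\ln(1/\delta)\le t+3+2a\ln W\le W^3$. Hence $n_2\le W^{4a}$ and $n_1n_2\le W^{6a}$. ∎

### A.4 Proof of Theorem 4.1

Apply the first operation of Lemma 4.4, then the second, and repeat once. This multiplies the cost by $36$ and maps $(\alpha,\beta)$ to $(A(\alpha),A(\beta))$, where $A(x)=(2x-x^2)^2$. Since

$$A(x)-x=x(x-1)(x^2-3x+1),$$

iteration sends points of $(0,x_*)$ to $0$ and points of $(x_*,1)$ to $1$. Moreover, $A(x)\le4x^2$ and $1-A(1-x)\le2x^2$.

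Starting from Lemma 4.3, we conclude that for some constant $C$ and all $j\ge0$, the pair $(\theta_j,1-\theta_j)$ with $\theta_j=2^{-2^j}$ has cost $C\cdot36^j$.

Take the largest $j$ with $C\cdot36^j\le(\ln n)^{0.9}$. For large $n$ we have $2^j\ge(\ln n)^{0.17}$, because $0.9/\log_236>0.17$. With $t=3\ln n$, we get a $(\theta_j,1-\theta_j,n^{-3})$-splitter on $n_0\le\sqrt n$ bits.

Divide $[n]$ into blocks of size $n_0$, with fewer than $n_0$ bits left over. Let $g$ be the product of the splitter over the blocks, and let $g'=\chi g$. Let $u$ be the product of the low-degree approximants. Let $u'$ be $\chi$ times the product of the high-degree approximants.

Both polynomials have degree at most $\theta_jn+\sqrt n\le d(n)$. By independence, their $L_p$ errors are at most $(1+n^{-3})^n-1\le1/n$. By a union bound, each differs from its target with probability at most $n^{-2}$. ∎

### A.5 Proof of Lemma 5.1

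Fix $\delta>0$. By Lemma A, choose $M$ so that $G=\min(\Gamma,M)$ satisfies $L_G\ge L_\Gamma-\delta$. We now choose the parameters.

- Let $\Gamma'$ be the maximum of $0$ and finitely many affine minorants of $\Gamma$, with $\Gamma'\ge G-\delta$. This is possible because, at each end of the line, $\Gamma$ tends to $0$ or to $\infty$. One affine function handles each end, and finitely many handle the remaining compact interval. Their coefficients can be rational: unless $\Gamma=0$, the affine minorants form a convex set with nonempty interior.
- Choose $\mathcal I$ so that $G(z)$ and $G(-z)$ vary by at most $\delta$ on each interval. This is possible because $G$ is continuous with finite limits at both ends.
- Choose a finite $Z$ with $\min_{z\in Z}\{\pi F(z)+(1-\pi)F(-z)\}\le L_F(\pi)+\delta$ for all $\pi$. This is possible by continuity of $L_F$ and compactness of $[0,1]$.

Let $\mu_I$ be the fraction of the sample with $\hat H(x)\in I$, and let $\pi_I$ be the fraction of positive labels among these examples. For every fixed $H\in V$,

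$$\sum_I\mu_IL_\Gamma(\pi_I)\le G(S,\hat H)+2\delta\le\Gamma'(S,\hat H)+3\delta\le\Gamma(S,H)+3\delta.$$

Step 3 therefore gives

$$F(S,f)\le\sum_I\mu_IL_F(\pi_I)+\delta\le\Psi_{F,\Gamma}\big(\Gamma(S,H)+3\delta\big)+\delta.$$

By concavity, $\mathbb E\,F(S,f)\le\Psi_{F,\Gamma}(\Gamma(D,H)+3\delta)+\delta$.

The function $F(yf(x))$ is a combination, with bounded coefficients, of the $2|\mathcal I|$ indicators of the events $\{y=y_0,\ \hat H(x)\in I\}$. Such events form a class of VC dimension $O(\dim V)$. With $m$ examples, the standard VC bound gives

$$\mathbb E\,|F(D,f)-F(S,f)|=O\big(\sqrt{\dim V/m}\big).$$

Take the infimum over $H$, choose $\delta$ by Lemma A(3), and then choose $m$. ∎

### A.6 Proof of Lemma 5.2

Let $\rho(z)=z\psi(z)/(z^2+\tau)$. This function is even, continuous and vanishes at infinity. Since $\psi$ is bounded and $\psi(0)=0$, a small enough $\tau>0$ gives $|z\rho(z)-\psi(z)|\le\delta/2$ everywhere.

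Fix $\gamma>0$. Weierstrass's theorem in the variable $1/(1+z^2)$ gives an even polynomial $A$ and a power $B=(1+z^2)^j$ with

$$\rho\le A/B\le\rho+\gamma.$$

Apply Theorem B to $A/B$ with $w/8$ in place of $w$, and take the even part of the result. Since $B=O(e^{w(|z|)/8})$, we obtain an even polynomial $Q_0$ such that $T=BQ_0-A$ satisfies $|T|\le\gamma e^{w(|z|)/4}$.

Let $Q=Q_0+\gamma+T^2/\gamma$, an even polynomial. Since $|Q_0-A/B|\le|T|\le\gamma+T^2/\gamma$,

$$\rho\le Q\le\rho+4\gamma e^{w(|z|)/2}.$$

Choose $\gamma$ so small that $4\gamma z\le\frac\delta2e^{w(z)/2}$ for all $z\ge0$. Then $P(z)=zQ(z)$ has the required properties. ∎

### A.7 Proof of Theorem 5.3

For a slow loss, apply Lemma 5.1 with $\Gamma=F^\circ$ and $k=1$. Suppose now that $F$ is steep, and fix $\delta>0$.

**A continuous minorant.** Choose a continuous $G_0$ with $0\le G_0\le F$ and $G_0(-z)=e^{w(z)}$ for large $z$. The continuous losses

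$$G_j(z)=\max\Big\{G_0(z),\ \inf_u\big(F(u)+j|z-u|\big)\Big\}$$

increase to $F^\circ$. For $0<\pi<1$, the functions $\pi G_j(z)+(1-\pi)G_j(-z)$ tend to infinity with $|z|$, uniformly in $j$. By compactness, their minima converge to $L_{F^\circ}(\pi)$. Dini's theorem then gives some $G=G_j\le F$ with $L_G\ge L_{F^\circ}-\delta$.

**A convex surrogate.** Let

$$\Gamma(u)=\max_{\pi\in[0,1]}\{L_G(\pi)-(1-\pi)u\}.$$

This function is nonnegative, convex, nonincreasing and $1$-Lipschitz, and it tends to $0$ at $+\infty$. Using $\pi$ in the maximum for $\Gamma(u)$ and $1-\pi$ in that for $\Gamma(-u)$ gives $L_\Gamma\ge L_G$. Therefore

$$\Psi_{F,\Gamma}(c)\le\Psi_F(c+\delta).\tag{1}$$

The inequality $L_G(\pi)\le\pi G(z)+(1-\pi)G(-z)$ gives $\Gamma\big(G(-z)-G(z)\big)\le G(z)$. Choose $R>0$ with $\Gamma(R)\le\delta$, and let $\psi(z)$ be $G(-z)-G(z)$ clipped to $[-R,R]$. Then $\psi$ is bounded, continuous and odd, and $\Gamma(\psi(z))\le G(z)+\delta$.

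**A polynomial link.** There is a constant $C$ with $e^{w(z)}\le C(1+G(-z))$ for all $z\ge0$. Lemma 5.2 and oddness thus give an odd polynomial $P$ with $P\ge\psi-\delta(1+G)$ on all of $\mathbb R$. Since $\Gamma$ is nonincreasing and $1$-Lipschitz,

$$\Gamma(P(z))\le(1+\delta)F(z)+2\delta.$$

Let $k=\deg P$. For every linear combination $H$ of weak classifiers, $P(H)\in V$ and $yP(H)=P(yH)$. Hence

$$\inf_{H'\in V}\Gamma(D,H')\le(1+\delta)\,\mathrm{OPT}+2\delta.$$

Combine this with Lemma 5.1 and (1). Since $\mathrm{OPT}\le F(0)$ and $\Psi_F$ is uniformly continuous, a small enough $\delta$ proves the theorem. ∎

### A.8 Proof of Theorem 5.4

We first show how to plant a prescribed law on each class. Fix integers $r,\ell$. Let $\omega$ consist of the following independent items:

- uniform strings $a^1,\dots,a^r\in\{\pm1\}^n$;
- masks $\nu^{ik}\in\{\pm1\}^n$ for $i\le r$ and $k\le\ell$, uniform subject to $\chi(\nu^{ik})=1$;
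- uniform signs $\sigma_1,\dots,\sigma_\ell$.

Given a map $\lambda:\{\pm1\}^r\to\{\pm1\}$ and a key $K\subseteq[n]$, put

$$y_K=\lambda\big(\chi_K(a^1),\dots,\chi_K(a^r)\big).$$

**Lemma C.** Fix $p\in[1,2)$ and functions $\zeta_{+1},\zeta_{-1}:\{\pm1\}^\ell\to\mathbb R$ of mean zero. For every $K$, there are a function $R^*(\omega)$ and a polynomial $R(\omega)$ of degree $O(d(n))$ such that:

1. given $a^1,\dots,a^r$, the law of $R^*$ is that of $\zeta_{y_K}$ at a uniform point;
2. $\|R-R^*\|_p+\Pr[R\ne R^*]=O(1/n)$, uniformly in $K$.

*Proof.* Obtain $\xi^{ik}$ from $\nu^{ik}$ by multiplying each coordinate in $K$ by the corresponding coordinate of $a^i$. Given $a^1,\dots,a^r$, the strings $\xi^{ik}$ are independent, and each is uniform subject to $\chi(\xi^{ik})=\chi_K(a^i)$.

With $g,g'$ from Theorem 4.1, define

$$s_{y,k}=\sigma_k\sum_{\beta\in\lambda^{-1}(y)}\ \prod_{i=1}^r\frac{g(\xi^{ik})+\beta_i\,g'(\xi^{ik})}{2}.$$

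The $i$-th factor is $g(\xi^{ik})$ if $\beta_i=\chi_K(a^i)$, and is zero otherwise. So $(s_{y,k})_{k\le\ell}$ is a uniform sign vector if $y=y_K$, and is the zero vector otherwise. The multilinear polynomials $\zeta_y$ have no constant term. Thus

$$R^*=\sum_{y=\pm1}\zeta_y(s_{y,1},\dots,s_{y,\ell})$$

satisfies item 1.

Define $R$ by replacing $g,g'$ with $u,u'$. Its degree in the bits of $\omega$ is $O(d(n))$. After expansion, $R^*$ is a fixed linear combination of products, each of which has at most one factor depending on any given $\xi^{ik}$.

Condition on $a^1,\dots,a^r$. These factors are then independent. Each $\xi^{ik}$ has density at most $2$, so each replacement has $L_p$ error at most $2/n$ and changes the value with probability at most $2/n$. Each product therefore has $L_p$ error at most $(1+2/n)^{r\ell}-1$. Together with a union bound, this gives item 2. ∎

**The hard distributions.** By Lemma A, there are finitely many dyadic weights $\mu_j$ summing to one, dyadic numbers $\pi_j\in[0,1]$ and reals $z_j$ with

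$$\sum_j\mu_j\big[\pi_jF^\circ(z_j)+(1-\pi_j)F^\circ(-z_j)\big]<c,\qquad\sum_j\mu_jL_F(\pi_j)>s.\tag{2}$$

To see this, take $c'<c$ with $\Psi_F(c')>s$, and perturb a maximizer in the definition of $\Psi_F(c')$. Choose $r$ and maps $\lambda_j:\{\pm1\}^r\to\{\pm1\}$ that equal $1$ on a fraction $\pi_j$ of their inputs.

An observation consists of $\omega$ and $O(1)$ further uniform bits, which select the index $j$ with probability $\mu_j$. Its label is $y=\lambda_j(b_1,\dots,b_r)$.

- Under $D_K$, for $K\neq\emptyset$, the pairs $(a^i,b_i)$ are LPN samples with key $K$.
- Under $D_0$, the $b_i$ are independent uniform signs.

The weak classifiers are all monomials of degree at most $C\,d(n)$ in the $O(n)$ bits of the observation, for a large constant $C$. Thus

$$N=\exp\big(O(d(n)\ln n)\big).\tag{3}$$

Their joint distribution does not depend on $K$. Their span contains every function that, for each value of $j$, is a polynomial in $\omega$ of the degree given by Lemma C. We write $y_K$ for the noiseless label defined by $\lambda_j$. Under $D_K$, we have $\Pr[y_K=1\mid j]=\pi_j$ and $\Pr[y\ne y_K]\le r\eta$.

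We claim that $\mathrm{OPT}<c$ under every $D_K$, provided that $\ell$ is large, then $\eta$ is small, and then $n$ is large.

**The claim for slow losses.** The value $F^\circ(yz_j)$ is the infimum of $\mathbb EF(X)$ over two-point random variables $X$ with mean $yz_j$. For each $j$ and $y$, choose a nearly optimal $X$, taking values $z',z''$ with probabilities $q,1-q$. We may assume $q<1$.

Assign $z'$ to $\lfloor q2^\ell\rfloor$ points of $\{\pm1\}^\ell$, and $z''$ to all but one of the others. Give the last point the value between $z'$ and $z''$ that restores the mean. Since $F$ is locally bounded, the expected loss changes by $O(2^{-\ell})$.

Write the resulting function as $y(z_j+\zeta_{j,y})$, so that $\zeta_{j,y}$ has mean zero. Apply Lemma C for each $j$, with the exponent $p$ of Definition 3.1. Put $H^*=z_j+R_j^*$ and $H=z_j+R_j$.

By (2), we can arrange that $\mathbb EF(y_KH^*)$ is a constant smaller than $c$. Also, $|H^*|\le B$ for a constant $B$. Then

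$$F(D_K,H)\le\mathbb EF(y_KH^*)+r\eta\sup_{|z|\le B}F(z)+O\Big(\mathbb E\big[(1+|H|^p)\,1_{H\ne H^*}\big]\Big).$$

The last term is $O(1/n)$, because $|H|^p\le2^{p-1}(B^p+|H-H^*|^p)$. This proves the claim.

**The claim for steep losses.** Let $\zeta$ equal $1-2^\ell$ at one point of $\{\pm1\}^\ell$ and $1$ elsewhere. For each $j$ and each sign $y_0$, apply Lemma C with $p=1$, $\zeta_{y_0}=\zeta$ and $\zeta_{-y_0}=0$. This gives a polynomial $R_{j,y_0}$ that equals $1_{y_K=y_0}$ except with probability $2^{-\ell}+O(1/n)$.

For the given $n$ and $K$, let $B$ bound all these polynomials in absolute value. Fix $\delta>0$. By the definition of $F^\circ$, there are numbers $|\tau_{j,y_0}|\le1/B$ with

$$F\big(y_0(z_j+\tau_{j,y_0})\big)\le F^\circ(y_0z_j)+\delta.$$

Let $H=z_j+\sum_{y_0}\tau_{j,y_0}R_{j,y_0}$. It always lies within $2$ of $z_j$. Except with probability $2^{1-\ell}+r\eta+O(1/n)$, it equals $z_j+\tau_{j,y}$, where $y$ is the observed label. Local boundedness of $F$ and (2) prove the claim.

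**No predictor is good under $D_0$.** By (2) and Lemma A, fix $M$ such that $G=\min(F,M)$ satisfies $s':=\sum_j\mu_jL_G(\pi_j)>s$. Under $D_0$, the label is independent of the observation given $j$. Hence

$$G(D_0,f)\ge s'\qquad\text{for every predictor }f.\tag{4}$$

Under $D_K$, the learner finds $f$ with $G(D_K,f)\le s$ with constant probability.

**Proof of item 1.** Suppose we receive pairs $(a,b)$ that are either LPN samples with a nonempty key, or uniform. From them we generate examples from $D_K$ or $D_0$, respectively, without knowing $K$. Run the learner several times, and estimate the bounded loss $G$ of each output on fresh examples. By (4) and Hoeffding's inequality, this distinguishes the two cases with error probability at most $n^{-2}$, in time polynomial in $N$.

To recover $K$, use the standard reduction that replaces coordinate $i$ of every $a$ by a fresh sign. This leaves the sample distribution unchanged if $i\notin K$, and makes it uniform if $i\in K$. The empty key is recognized directly from the bias of $b$. By (3), the total time is at most $2^{n\exp(-(\ln n)^{1/7})}$ for large $n$.

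**Proof of item 2.** We take $\eta=0$ and use the orthogonality argument of [18]. View a query $q$, with values in $[-1,1]$, as a function of the observation and of $b_1,\dots,b_r$. Then

$$\mathbb E_{D_K}q-\mathbb E_{D_0}q=\sum_{\emptyset\ne T\subseteq[r]}\mathbb E_{D_0}\Big[q\prod_{i\in T}b_i\chi_K(a^i)\Big].$$

The products on the right are orthonormal under $D_0$ as $(K,T)$ varies. By Bessel's inequality and Cauchy–Schwarz, the left side exceeds $\tau$ in absolute value for at most $2^r/\tau^2$ keys.

Fix the learner's random choices and answer its queries according to $D_0$. Treat $G(yf(x))/M$, for its final output $f$, as one more query. Suppose it makes at most $2^{n/4}$ queries, of tolerance at least $\tau=2^{-n/4}$.

For all but an $o(1)$ fraction of keys, all the answers are valid for $D_K$, and (4) gives $F(D_K,f)\ge s'-M\tau>s$. Averaging over the random choices, the learner succeeds with probability $o(1)$ on some key. By (3), $2^{n/4}$ exceeds every polynomial in $N$. ∎

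### A.9 Proof of Corollary 5.7

**Item 1.** Fix $z$. One of the functions $u\mapsto F(u)$ and $u\mapsto F(-u)$ is continuous at $z$. Choose $u_i\to z$ along which the other converges to its lower semicontinuous envelope at $z$. Then

$$\pi F(u_i)+(1-\pi)F(-u_i)\to\pi F^\circ(z)+(1-\pi)F^\circ(-z).$$

Hence $L_F=L_{F^\circ}$.

**Item 2.** Write $F(z)=E(z)+az$ with $E$ even. Then $F^\circ(z)=\check E(z)+az$, where $\check E$ is the convex envelope of $E$, which is also even. We have $L_F(\pi)=\inf_z\{E(z)+(2\pi-1)az\}$. Replacing $E$ by $\check E$ does not change this infimum.

**Item 3.** A convex function of sublinear growth is constant, so $F^\circ=0$. Thus $\Psi_F=\max L_F=L_F(1/2)$. Predicting $z$ or $-z$ at random, for a suitable $z$, comes arbitrarily close to this value.

**Item 4.** The first loss is steep and continuous, so item 1 applies. Let $F$ be the second loss. It is slow, so it is boostable if it is convex. Suppose that it is not convex.

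The envelope $F^\circ$ lies between the logistic loss and $F$. It therefore equals the logistic loss on $(-\infty,0]$, and $F^\circ(z_0)<F(z_0)$ for some $z_0>0$.

Since $F^\circ$ is convex, positive and tends to $0$ at $+\infty$, all its subgradients are negative. So there is $\pi\in(0,1)$ for which $z_0$ minimizes $\pi F^\circ(z)+(1-\pi)F^\circ(-z)$. This minimizer is unique, because the second term is strictly convex near $z_0$.

The infimum defining $L_F(\pi)$ is attained, since its objective is continuous and tends to infinity at both ends. If $L_F(\pi)=L_{F^\circ}(\pi)$, it must be attained at $z_0$, which forces $F(z_0)=F^\circ(z_0)$. This is a contradiction, so Corollary 5.6 shows that $F$ is not boostable. ∎
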